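\documentclass[english,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{remrk}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Quantized Compressive Sensing: A Short Proof of the Scalar Distortion Rate Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Dai, Pham, and Milenkovic on the exact high-rate distortion of non-uniform and uniform scalar quantization of compressive sensing (CS) measurements. No result from quantization theory is assumed. One pointwise comparison yields both halves of the non-uniform formula, and one estimate of a Gaussian sum, together with two elementary tail bounds, yields the uniform formula.
\end{abstract}

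\section{Introduction}

In compressive sensing (CS), a sparse signal of large dimension is recovered from a small number of linear measurements \cite{Donoho,CT}. A digital system keeps only $R$ bits of each measurement, and one would like to know how much distortion this causes. Dai, Pham, and Milenkovic \cite{DPM} answered the question for a random matrix and a random $K$-sparse signal. Their main result \cite[Theorem 1]{DPM} says that, in large dimensions and at high rate, the mean squared error is asymptotic to $\frac{\pi\sqrt{3}}{2}K2^{-2R}$ for the best scalar quantizer, and to $\frac{4\ln2}{3}KR2^{-2R}$ for the best uniform one.

The proof in \cite{DPM} applies the central limit theorem and then quotes two results on Gaussian sources, which contain nearly all of the difficulty. The first is the formula of Panter and Dite \cite{PD}, a case of Zador's theorem \cite{Zador,BW}. Its standard proof \cite[Section 6]{GL} starts from uniform densities, solves a level allocation problem for piecewise constant densities, approximates general densities by these, and controls the tails by Pierce's lemma. Recent extensions follow the same plan \cite{BP}. Closest to the present work are the one-dimensional treatments based on Bennett's compander \cite{Bennett}, notably those of Cambanis and Gerr \cite{CG} and Linder \cite{Linder}, which evaluate the distortion of companding quantizers under regularity and tail conditions; see also \cite{KL}. Another one-dimensional construction, analyzed separately on a compact interval and on its complement, is given in \cite{Kreitmeier}. The second quoted result is due to Hui and Neuhoff \cite{HN}. Continuing the work of Bucklew and Gallagher \cite{BG}, they found the asymptotic range and distortion of optimal uniform quantizers. All of these works cover many sources besides the Gaussian.

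We prove the whole theorem, both Gaussian formulas included, from basic probability. The main simplification is to cap the rescaled quantization error at one. After capping, the errors before and after companding are close \emph{uniformly over all codebooks}, merely because the compressor is increasing and differentiable. The cap can only decrease the error, so it is harmless in the lower bound. For a suitable codebook it is never exceeded, so it is harmless in the upper bound too. The non-uniform formula therefore needs no truncation of the source, no approximation of its density, no allocation of levels, and no tail estimate. In the uniform case, we bound the distortion of every codebook directly and never locate the optimal one.

The statements are not new, and several ingredients are classical. Companding and the cube-root point density come from \cite{Bennett,PD}. The volume bound (\ref{eq:ball}) is the scalar form of the usual ball bound \cite{Zador,GL}. The stability of distortion under mean-square coupling goes back to Pollard \cite{Pollard}. The separation of granular and overload error is standard, and the range $2\sqrt{\ln n}$ for $n$ uniform levels is that of \cite{HN}. Our contribution is the capped comparison (\ref{eq:compare}), of which we know no earlier use, and the short route through these ingredients.

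Section \ref{sec:pre} fixes the notation. Section \ref{sec:dist} states the theorem and a companion result for fixed matrices. The proofs are in the Appendix.

\section{\label{sec:pre}Preliminaries}

\subsection{Compressive Sensing (CS)}

A signal $\mathbf{X}\in\R^{N}$ with exactly $K$ nonzero entries is observed through $\mathbf{Y}=\mathbf{\Phi}\mathbf{X}$, where $\mathbf{\Phi}\in\R^{m\times N}$. We write $T$ for the support of $\mathbf{X}$. Throughout, $G$ is a standard Gaussian random variable, $\gamma$ is its density, and $a\wedge b=\min\{a,b\}$.

\subsection{Scalar Quantization}

A codebook is a finite nonempty set $\C\subset\R$, whose elements are called levels. It is \emph{uniform} if it is an arithmetic progression, with any step and any offset. A number $x$ is mapped to a nearest level, so the error is $d(x,\C)$, where $d$ denotes the distance from a point to a set. One codebook serves all the measurements, and the distortion rate function is
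\[
D_{SQ}^{*}(R):=\inf_{|\C|\le2^{R}}\;\sum_{i=1}^{m}\E\left[d(Y_{i},\C)^{2}\right].
\]
For a single random variable $S$, we write
\[
D_{n}(S):=\inf_{|\C|\le n}\E\left[d(S,\C)^{2}\right].
\]
Restricting the infima to uniform codebooks defines $D_{u,SQ}^{*}(R)$ and $D_{u,n}(S)$. Both classes of codebooks are invariant under scaling, so multiplying $S$ by $s\ge0$ multiplies $D_{n}(S)$ and $D_{u,n}(S)$ by $s^{2}$.

\subsection{Tools from Probability}

Besides Fatou's lemma and bounded convergence, we use two textbook facts \cite[Theorems 27.1 and 25.6]{Billingsley}. The central limit theorem says that $K^{-1/2}\sum_{j=1}^{K}\xi_{j}$ converges in law to $G$ if the $\xi_{j}$ are i.i.d.\ with mean zero and variance one. Skorokhod's representation says that real random variables converging in law have copies, on one probability space, that converge almost surely to a copy of the limit.

\section{\label{sec:dist}Distortion Analysis}

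\subsection{Distortion for Random Measurement Matrices}

The model of \cite{DPM} is the following, with the independence used there made explicit.

\begin{flushleft}
\textbf{Assumptions I}:
\end{flushleft}
\begin{enumerate}
\item $\mathbf{\Phi}=\mathbf{A}/\sqrt{m}$, and the entries of $\mathbf{A}$ are drawn independently from a fixed Subgaussian law with mean zero and variance one.
\item $\mathbf{X}$ is independent of $\mathbf{A}$. Given $T$, its $K$ nonzero entries are drawn independently from a fixed Subgaussian law with mean zero and variance one.
\end{enumerate}

\begin{thm}[{\cite[Theorem 1]{DPM}}]
\label{thm:main}Under Assumptions I,
\begin{equation}
\lim_{R\to\infty}\;\lim_{(K,m,N)\to\infty}\frac{2^{2R}}{K}D_{SQ}^{*}(R)=\frac{\pi\sqrt{3}}{2}\label{eq:main1}
\end{equation}
and
\begin{equation}
\lim_{R\to\infty}\;\lim_{(K,m,N)\to\infty}\frac{2^{2R}}{KR}D_{u,SQ}^{*}(R)=\frac{4}{3}\ln2.\label{eq:main2}
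\end{equation}
\end{thm}

The complete proof is in Appendix \ref{app:main}, and it has three steps. A coupling first replaces each normalized measurement by $G$, for all codebooks at once. For (\ref{eq:main1}), the capped comparison then replaces $G$ by a uniform variable on $(0,1)$. For (\ref{eq:main2}), a uniform codebook with $n$ levels must cover almost all of $[-2\sqrt{\ln n},2\sqrt{\ln n}]$ to be competitive, and this determines its step to first order.

\begin{remrk}
The proof uses only the means and variances in Assumptions I, so the Subgaussian hypothesis can be dropped. The coupling also justifies exchanging the limit in $K$ with the infimum over codebooks, a step left implicit in \cite{DPM}.
\end{remrk}

\subsection{Distortion for Fixed Measurement Matrices}

The companion bounds of \cite{DPM} follow with little extra work. They are not needed for Theorem \ref{thm:main}.

\begin{flushleft}
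\textbf{Assumptions II}: $\mathbf{\Phi}$ is fixed, $T$ is a uniformly random $K$-subset of $\{1,\dots,N\}$, and given $T$ the nonzero entries of $\mathbf{X}$ are independent standard Gaussians.
\end{flushleft}

The uniform choice of $T$ is the one made in the proof in \cite{DPM}. Set
\[
\mu_{1}:=\frac{1}{N}\sum_{i,j}\Phi_{ij}^{2},\qquad\mu_{2}:=\max_{i,\;|T|=K}\frac{m}{K}\sum_{j\in T}\Phi_{ij}^{2}.
\]

\begin{thm}[{\cite[Theorem 2]{DPM}}]
\label{thm:fixed}Under Assumptions II, as $R\to\infty$,
\[
\frac{\pi\sqrt{3}}{2}\mu_{1}-o(1)\le\frac{2^{2R}}{K}D_{SQ}^{*}(R)\le\frac{\pi\sqrt{3}}{2}\mu_{2}+o(1)
\]
and
\[
\frac{2^{2R}}{KR}D_{u,SQ}^{*}(R)\ge\frac{4\ln2}{3}\mu_{1}-o(1).
\]
\end{thm}

This is proved in Appendix \ref{app:fixed}. The bounds of \cite{DPM} for entropy coding and vector quantization are separate results and are not considered here.

\appendix

\subsection{\label{app:main}Proof of Theorem \ref{thm:main}}

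Both lower bounds use the following observation. If $Z\ge0$, $b>0$, and $\Pr(Z\le t)\le2t/b$ for all $t>0$, then
\begin{equation}
\E[Z^{2}]=\int_{0}^{\infty}2t\Pr(Z>t)\,dt\ge\int_{0}^{b/2}2t\left(1-\frac{2t}{b}\right)dt=\frac{b^{2}}{12}.\label{eq:ball}
\end{equation}

\subsubsection{Reduction to a Gaussian Source}

Let $n=\lfloor2^{R}\rfloor$. Each $\sqrt{m/K}\,Y_{i}$ has the law of $S_{K}=K^{-1/2}\sum_{j=1}^{K}\xi_{j}$, where the $\xi_{j}$ are independent copies of the product of an entry of $\mathbf{A}$ and a nonzero entry of $\mathbf{X}$. By scaling,
\[
D_{SQ}^{*}(R)=KD_{n}(S_{K}),\qquad D_{u,SQ}^{*}(R)=KD_{u,n}(S_{K}).
\]
The $\xi_{j}$ have mean zero and variance one. By the central limit theorem and Skorokhod's representation, we may assume that $S_{K}\to G$ almost surely. Fatou's lemma gives $\liminf\E[(S_{K}+G)^{2}]\ge4$, and hence
\[
\E[(S_{K}-G)^{2}]=4-\E[(S_{K}+G)^{2}]\to0.
\]
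Since $d(\cdot,\C)$ is $1$-Lipschitz, the $L^{2}$ norms of $d(S_{K},\C)$ and $d(G,\C)$ differ by at most $\|S_{K}-G\|_{L^{2}}$ for every $\C$. Thus $D_{n}(S_{K})\to D_{n}(G)$ and $D_{u,n}(S_{K})\to D_{u,n}(G)$. As $n\sim2^{R}$ and $\ln n\sim R\ln2$, it remains to show that
\begin{equation}
D_{n}(G)\sim\frac{\pi\sqrt{3}}{2n^{2}},\qquad D_{u,n}(G)\sim\frac{4\ln n}{3n^{2}}\qquad(n\to\infty).\label{eq:gauss}
\end{equation}

\subsubsection{Non-uniform Quantization}

If $h$ is the $\mathcal{N}(0,3)$ density, then $\gamma=6\pi\sqrt{3}\,h^{3}$. The first part of (\ref{eq:gauss}) is therefore the case $\kappa=6\pi\sqrt{3}$ of the next statement.

\begin{prop}
\label{prop:pd}Let $h$ be a positive, continuous, even probability density that is nonincreasing on $[0,\infty)$. If $S$ has density $\kappa h^{3}$, then $n^{2}D_{n}(S)\to\kappa/12$.
\end{prop}

\begin{IEEEproof}
Let $W$ have density $h$ and distribution function $H$, so that $H(W)$ is uniform on $(0,1)$. For a codebook $\C$ with at most $n$ levels, put
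\[
Z=n\,h(W)\,d(W,\C),\qquad V=n\,d\big(H(W),H(\C)\big).
\]
Then $n^{2}\E[d(S,\C)^{2}]=\kappa\E[Z^{2}]$, so we must show that $\inf_{\C}\E[Z^{2}]\to1/12$.

\emph{Comparison.} Define
\[
\epsilon_{n}(x)=\sup_{c\in\R}\Big|\,1\wedge\big(nh(x)|c-x|\big)-1\wedge\big(n|H(c)-H(x)|\big)\Big|\in[0,1].
\]
As a supremum of continuous functions, $\epsilon_{n}$ is measurable. Fix $x$ and let $r=2/(nh(x))$. Since $H'(x)=h(x)$,
\[
n|H(c)-H(x)|=nh(x)|c-x|+o(1)\quad\text{uniformly for }|c-x|\le r.
\]
At $c=x\pm r$ this quantity tends to $2$. Since $H$ is increasing, for large $n$ both capped terms equal $1$ whenever $|c-x|\ge r$. Hence $\epsilon_{n}(x)\to0$.

Minimizing each capped term over $c\in\C$ gives $|1\wedge Z-1\wedge V|\le\epsilon_{n}(W)$. By bounded convergence,
\begin{equation}
\sup_{\C}\Big|\E[(1\wedge Z)^{2}]-\E[(1\wedge V)^{2}]\Big|\le2\E[\epsilon_{n}(W)]\to0.\label{eq:compare}
\end{equation}

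\emph{Lower bound.} The event $V\le t$ places $H(W)$ in one of at most $n$ intervals of length $2t/n$. Thus $\Pr(1\wedge V\le t)\le2t$ for $t<1$, and trivially also for $t\ge1$. By (\ref{eq:compare}) and (\ref{eq:ball}), uniformly in $\C$,
\[
\E[Z^{2}]\ge\E[(1\wedge V)^{2}]-o(1)\ge\frac{1}{12}-o(1).
\]

\emph{Upper bound.} Since $D_{n}(S)\le D_{n-1}(S)$, it suffices to treat even $n$. Take $\C=\{H^{-1}(j/n):1\le j\le n-1\}$, which contains $H^{-1}(1/2)=0$. Given $x$, let $c$ be the level closest to $x$ in the closed interval between $0$ and $x$. Then $h\ge h(x)$ between $c$ and $x$, so
\[
h(x)|x-c|\le|H(x)-H(c)|\le\frac{1}{n}.
\]
Hence $Z\le1$. The points of $H(\C)$ cut $(0,1)$ into $n-2$ inner intervals and two end intervals, all of length $1/n$. Integrating over them and using (\ref{eq:compare}), we obtain
\[
\E[Z^{2}]=\E[(1\wedge Z)^{2}]\le\E[V^{2}]+o(1)=\frac{n-2}{12n}+\frac{2}{3n}+o(1)=\frac{1}{12}+o(1).
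\]
\end{IEEEproof}

\subsubsection{Uniform Quantization}

Put $\ell=2\sqrt{\ln n}$, and let $n$ be large enough that $\ell>3$. The second part of (\ref{eq:gauss}) reads $D_{u,n}(G)\sim\ell^{2}/(3n^{2})$.

Adding levels cannot increase the error, so consider a uniform codebook $\C$ with exactly $n$ levels and step $\Delta>0$. Let $I$ be its convex hull, and let $\Lambda\supset\C$ be the two-sided infinite progression with the same step. Checking $x\in I$ and $x\notin I$ separately gives
\begin{equation}
d(x,\C)=\max\{d(x,\Lambda),\,d(x,I)\}.\label{eq:max}
\end{equation}

For every $y\in\R$,
\[
\sum_{k\in\mathbb{Z}}\gamma(y+k\Delta)\le2\gamma(0)+\frac{1}{\Delta}\le\frac{1+\Delta}{\Delta}.
\]
Indeed, at most two of the points lie in $(-\Delta,\Delta)$. At each other point, $\gamma$ is at most its average over the adjacent interval of length $\Delta$ on the side of the origin, and these intervals do not overlap.

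The variable $d(G,\Lambda)$ takes values in $[0,\Delta/2]$, where its density is $\sum_{\lambda\in\Lambda}(\gamma(\lambda+t)+\gamma(\lambda-t))\le2(1+\Delta)/\Delta$. Using (\ref{eq:ball}) on the left and integrating this bound against $t^{2}$ on the right, we get
\begin{equation}
\frac{1}{12}\left(\frac{\Delta}{1+\Delta}\right)^{2}\le\E[d(G,\Lambda)^{2}]\le\frac{(1+\Delta)\Delta^{2}}{12}.\label{eq:granular}
\end{equation}

\emph{Lower bound.} If $I\supset[-(\ell-3),\ell-3]$, then $\Delta\ge2(\ell-3)/n$. The left side of (\ref{eq:granular}) increases with $\Delta$, so by (\ref{eq:max}) the distortion is at least $(1-o(1))\,\ell^{2}/(3n^{2})$, uniformly over such $\C$.

Otherwise, by symmetry, we may assume that $\max I<\ell-3$. Then $d(x,\C)\ge1$ on $[\ell-2,\ell-1]$, and the distortion is at least
\[
\gamma(\ell-1)=\frac{e^{\ell}}{\sqrt{2\pi e}\;n^{2}},
\]
which exceeds $\ell^{2}/(3n^{2})$ for large $n$.

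\emph{Upper bound.} Take $I=[-\ell,\ell]$, so that $\Delta=2\ell/(n-1)$. For $t\ge0$ we have $\gamma(\ell+t)\le e^{-\ell^{2}/2}\gamma(t)=\gamma(t)/n^{2}$. Therefore
\[
\E[d(G,I)^{2}]=2\int_{0}^{\infty}t^{2}\gamma(\ell+t)\,dt\le\frac{1}{n^{2}}.
\]
By (\ref{eq:max}) and (\ref{eq:granular}), the distortion is at most
\[
\frac{(1+\Delta)\Delta^{2}}{12}+\frac{1}{n^{2}}=(1+o(1))\frac{\ell^{2}}{3n^{2}}.
\]
This establishes (\ref{eq:gauss}), and with it Theorem \ref{thm:main}.

\subsection{\label{app:fixed}Proof of Theorem \ref{thm:fixed}}

Choose a row $i$ uniformly at random, with $i$, $T$ and $G$ independent, and define $\sigma\ge0$ by $\sigma^{2}=\frac{m}{K}\sum_{j\in T}\Phi_{ij}^{2}$. Then $\sigma^{2}\le\mu_{2}$, and $\E[\sigma^{2}]=\mu_{1}$ because $\Pr(j\in T)=K/N$. Since $\sqrt{m/K}\,Y_{i}$ has the law of $\sigma G$, for $n=\lfloor2^{R}\rfloor$ we have
\[
D_{SQ}^{*}(R)=KD_{n}(\sigma G),\qquad D_{u,SQ}^{*}(R)=KD_{u,n}(\sigma G).
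\]

\subsubsection{The Lower Bounds}

Conditioning on $\sigma$ and scaling gives $D_{n}(\sigma G)\ge\mu_{1}D_{n}(G)$ and $D_{u,n}(\sigma G)\ge\mu_{1}D_{u,n}(G)$. Now apply (\ref{eq:gauss}).

\subsubsection{The Upper Bound}

The case $\mu_{2}=0$ is trivial. Otherwise, let $S$ have the law of $\sigma G$ given $\sigma>0$. Reserving one level for $0$ shows that $D_{n}(\sigma G)\le D_{n-1}(S)$. The density $f$ of $S$ is a finite mixture of centered Gaussian densities, so Proposition \ref{prop:pd} applies with $h=f^{1/3}/\int f^{1/3}$ and $\kappa=(\int f^{1/3})^{3}$. Let $g$ be the $\mathcal{N}(0,3\mu_{2})$ density. H\"older's inequality, applied to $f^{1/3}=(f/g^{2})^{1/3}g^{2/3}$, gives
\[
\kappa\le\int\frac{f}{g^{2}}=6\pi\mu_{2}\,\E\big[e^{S^{2}/(3\mu_{2})}\big]\le6\pi\mu_{2}\,\E\big[e^{G^{2}/3}\big]=6\pi\sqrt{3}\,\mu_{2}.
\]
Hence $\limsup n^{2}D_{n}(\sigma G)\le\kappa/12\le\frac{\pi\sqrt{3}}{2}\mu_{2}$, as required.

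\end{document}
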